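\documentclass[12pt,british]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\operatorname{E}}

\begin{document}
\title{Supply and Demand in Networked Fact-Finding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ginzburg2025} studies voters who search for a fact and pass it on to their contacts. He shows that, across interior equilibria, greater connectivity lowers the share of informed voters if the cost-adjusted hazard rate of search is increasing, and raises it if that rate is decreasing. I give a shorter proof, in which equilibrium is the crossing of a supply curve and a demand curve, and the uninformed share is price times quantity. The same two curves yield his result on polarisation.
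\end{abstract}

\section{Introduction}

A voter with many friends has many chances to hear the truth, and little reason to look for it herself. Her friends are in the same position. When does a better connected electorate end up knowing less?

\citet{ginzburg2025} answers this question in terms of a function $h$, the hazard rate of discovery divided by the marginal cost of search. His results concern interior equilibria. The main one says that connectivity shrinks the informed share of the electorate when $h$ is increasing, and enlarges it when $h$ is decreasing. The second says that polarisation shrinks this share whatever the shape of $h$. If voters have some chance of being connected, polarisation also makes a given searching voter better informed when $h$ is increasing, and worse informed when $h$ is decreasing.

This paper proves both results by treating the model as a market. The good is the risk that one's own search fails. Its price is the probability that no contact makes up for the failure. Individual choice gives a falling demand curve, the network gives a rising supply curve, and the uninformed share is total expenditure. Connectivity shifts only supply. It lowers the price, and $h$ tells us how expenditure responds. Polarisation shifts only demand. It raises price and quantity together, and therefore raises expenditure.

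The only earlier proof I know is the original one. It argues by contradiction three times, twice by comparing entire effort schedules. It also computes the distribution of the value of information, and expands the informed share as a polynomial. None of these steps is needed here. Both comparisons of equilibria follow from Lemma \ref{lem:price}, whose proof is one sentence. I keep two ingredients of the original, and derive them again: the formula for the value of information, and the first-order condition written in terms of $h$.

The method belongs to the literature on comparative statics. Comparing equilibria by shifting a scalar function is the approach of \citet{milgrom1994}, and \citet{acemoglu2010,acemoglu2013} develop the reduction of a game to one aggregate. The link between expenditure and the elasticity of demand goes back to \citet{marshall1890}. I also use two textbook devices, the addition of two optimality inequalities and the matching of distributions by quantile. My contribution is the choice of price and quantity that makes these tools suffice.

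Another literature examines the underlying trade-off. Free riding on information in networks is studied by \citet{bramoulle2007} and \citet{galeotti2010}. In a persuasion model with a binary inspection decision, \citet{lukyanov2026} also express incentives through the probability that nobody else reveals the state, and find that sharing can reduce final information. The idea that outside protection can be undone by reduced care is familiar from \citet{peltzman1975}.

\section{Model}

The setting is that of \citet{ginzburg2025}. A continuum of voters assign probability $p\in(0,1)$ to the state $\theta=1$, and the remaining probability to $\theta=0$. Their types $\lambda\in[0,1]$ are independent, with cdf $F_\lambda$. Type $\lambda$ earns $\theta-\lambda$ by voting For and nothing by voting Against.

After seeing her type, a voter picks an effort $x\geq0$, pays $c(x)$, and discovers the state with probability $\psi(x)$. A failed search tells her nothing. Both $c$ and $\psi$ are increasing and continuously differentiable. On $x>0$, the marginal cost $c'$ is positive and the ratio $\psi'/c'$ is decreasing. As in the original proofs, monotonicity is strict unless I call it weak. Define
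\[
h(x):=\frac{\psi'(x)}{c'(x)\,[1-\psi(x)]}.
\]

Each voter is linked, directly or indirectly, to $n$ others, whom I call her contacts. She knows only the distribution $(p_0,\dots,p_N)$ of $n$. The network is independent of types, and searches succeed independently given efforts. A voter is informed when she votes if her own search or that of some contact has succeeded.

\paragraph{Discussion of modelling choices.}

Call an equilibrium \emph{interior} if almost every voter exerts positive effort. The original paper takes $\psi'(0)/c'(0)$ to be ``sufficiently high'' in order to have an interior equilibrium, and then applies the first-order condition to every voter. I assume interiority directly. Section \ref{subsec:interpretation} shows that the main result can fail without it.

\section{Analysis}

\subsection{Equilibrium}

Type $\lambda$ expects $p(1-\lambda)$ from an informed vote and $\max\{p-\lambda,0\}$ from an uninformed one. The difference is her value of information,
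\[
v(\lambda)=\min\{(1-p)\lambda,\;p(1-\lambda)\},
\]
which is increasing on $[0,p]$ and decreasing on $[p,1]$.

Let the \emph{price} $Q$ be the probability that all of a voter's contacts fail. She remains uninformed with probability $Q[1-\psi(x)]$, so she minimises the loss
\begin{equation}
t\,[1-\psi(x)]+c(x),\qquad\text{where } t=Qv(\lambda).\label{eq:loss}
\end{equation}
I call $t$ her \emph{stake}. Write $x(t)$ for the minimiser and $d(t):=1-\psi(x(t))$ for the resulting risk of failure. To define these at every $t\geq0$, I minimise over $[0,\infty]$, extending $c$ and $\psi$ by their limits. Equilibrium efforts are finite by definition. A stake is \emph{active} if $0<x(t)<\infty$.

\begin{lem}\label{lem:demand}
The minimiser $x(t)$ exists and is unique. If $s<t$, then $x(s)\leq x(t)$ and $d(s)\geq d(t)$, strictly so if either stake is active. A voter whose stake $Qv$ is active remains uninformed with probability
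\begin{equation}
Q\,d(Qv)=\frac{1}{v\,h(x(Qv))}.\label{eq:spending}
\end{equation}
\end{lem}

Intuitively, a voter buys less risk when risk is dearer, and (\ref{eq:spending}) is her expenditure on it. This identity is equation (2) of \citet{ginzburg2025}.

Let the \emph{quantity} $A$ be the probability that a randomly drawn voter's own search fails. Optimal effort determines $A$ from $Q$, while independence across contacts determines $Q$ from $A$. An equilibrium therefore satisfies
\[
A=D(Q):=\E\,d\bigl(Qv(\lambda)\bigr),\qquad Q=S(A):=\sum_{n=0}^{N}p_nA^n.
\]
Demand $D$ does not involve the network, and inverse supply $S$ does not involve preferences. The share of uninformed voters is $QA$.

\begin{lem}\label{lem:price}
If $Q^*$ is an equilibrium price, then for every $Q\in[0,1]$, the difference $Q^*-Q$ has the same sign as $S(D(Q))-Q$.
\end{lem}

Thus, to see which way the price moves, it is enough to evaluate the new curves at the old price.

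\subsection{Effect of connectivity}

The main result is Proposition 1 of \citet{ginzburg2025}.

\begin{prop}\label{prop:connectivity}
Let $(\tilde p_0,\dots,\tilde p_N)$ differ from $(p_0,\dots,p_N)$ and first-order stochastically dominate it, and let the equilibrium be interior under both. The informed share is smaller under $(\tilde p_0,\dots,\tilde p_N)$ if $h$ is increasing, and larger if $h$ is decreasing.
\end{prop}

Intuitively, additional contacts make failure cheaper, and the electorate slides down an unchanged demand curve. Everyone searches less, and (\ref{eq:spending}) translates the fall in effort into a change in expenditure.

\subsection{Effect of polarisation}

Following the original paper, say that $\hat F_\lambda$ \emph{admits higher polarisation} than $F_\lambda$ if $\hat F_\lambda\geq F_\lambda$ to the left of $p$ and $\hat F_\lambda\leq F_\lambda$ to the right of $p$. The next result is Proposition 2 of that paper.

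\begin{prop}\label{prop:polarisation}
Let $\hat F_\lambda\neq F_\lambda$ admit higher polarisation than $F_\lambda$, and let the equilibrium be interior under both. The informed share is smaller under $\hat F_\lambda$. Provided that $p_0<1$, a type who exerts positive effort in both equilibria is informed more often under $\hat F_\lambda$ if $h$ is increasing, and less often if $h$ is decreasing.
\end{prop}

Intuitively, extreme voters care less about the state and accept more risk at a given price. The electorate therefore climbs an unchanged supply curve. The proviso $p_0<1$ is implicit in the original, since a voter who never has contacts is unaffected by the preferences of others.

\section{Discussion}

\subsection{Interpretation of Results}\label{subsec:interpretation}

By Lemma \ref{lem:demand}, a searching voter's expenditure falls with the price when $h$ is increasing, and rises with it when $h$ is decreasing. Hence the difficult facts of the original paper are ones for which demand is elastic, and its basic facts are ones for which demand is inelastic.

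This also explains the role of interiority. A voter who does not search has perfectly inelastic demand, whatever the shape of $h$. For example, let $p=1/2$, and let types $0$ and $1/2$ be equally likely. Take $\psi(x)=1-e^{-x}$ and $c(x)=\frac{\kappa}{2}(1-e^{-x/2})$, with $0<\kappa<1/2$. Then $\psi'/c'=4e^{-x/2}/\kappa$ is decreasing and $h=4e^{x/2}/\kappa$ is increasing. Type $0$ never searches, and for $Q>\kappa$ type $1/2$ fails with probability $\kappa^2/Q^2$. On that range, expenditure
\[
Q\,D(Q)=\tfrac12\left(Q+\kappa^2/Q\right)
\]
is increasing. Moving from no contacts to exactly one lowers the price from $1$ to the solution of $Q=D(Q)$, which lies in $(1/2,1)$. The informed share thus rises although $h$ is increasing. Since $\kappa$ can be arbitrarily small, a large $\psi'(0)/c'(0)$ alone cannot replace interiority.

\subsection{Relaxing Monotonicity Requirements}

The proofs evaluate $h$ only at equilibrium efforts, so it needs to be monotone only there. If it is weakly monotone, the conclusions that depend on it hold weakly.

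The assumption on $\psi'/c'$ serves only to give (\ref{eq:loss}) a unique minimiser. Without it, let $x(t)$ be the smallest minimiser on the compact set $[0,\infty]$. The rest of the argument is unchanged, so both propositions hold for any interior equilibria in which best responses are unique. This covers the extension in Section 4.2 of \citet{ginzburg2025}, where $\psi'/c'$ is single-peaked and marginal benefit exceeds marginal cost at zero effort. In that case the loss first falls and then rises, so its minimiser is unique.

\subsection{The Volunteer's Dilemma}

The game of \citet{diekmann1985} lies outside the smooth model, but can be read in the same way. Each of $n+1\geq2$ players can secure a common benefit $v$ by paying $b\in(0,v)$. In the symmetric mixed equilibrium, indifference fixes the price at $Q=b/v$, so demand is perfectly elastic. Supply is $Q=A^n$. The probability that nobody volunteers is then $QA=(b/v)^{1+1/n}$, which increases with $n$, as it does in the elastic case of Proposition \ref{prop:connectivity}.

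\section*{Appendix}

In the proofs of the propositions, $(Q,A)$ is the initial equilibrium, and a tilde or a hat marks objects after the change.

\subsection*{Proof of Lemma \ref{lem:demand}.}

For $x>0$, the derivative of (\ref{eq:loss}) has the sign of $1-t\psi'(x)/c'(x)$, which is increasing in $x$ if $t>0$ and positive if $t=0$. So the loss falls up to a single point $x(t)\in[0,\infty]$ and rises after it.

Adding the inequalities which say that $x(s)$ is no worse than $x(t)$ at stake $s$, and that $x(t)$ is no worse than $x(s)$ at stake $t$, gives $(t-s)[d(t)-d(s)]\leq0$. As $\psi$ is increasing, this proves both weak inequalities.

An active stake satisfies $t\psi'(x(t))=c'(x(t))>0$. This equation recovers $t$ from $x(t)$, so no other stake leads to the same effort, which proves strictness. It also rearranges to $t\,d(t)=1/h(x(t))$, which is (\ref{eq:spending}) when $t=Qv$.\qed

\subsection*{Proof of Lemma \ref{lem:price}.}

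Since $D$ is weakly decreasing by Lemma \ref{lem:demand} and $S$ is weakly increasing, the function $S(D(Q))-Q$ is decreasing, and it vanishes at $Q^*$.\qed

\subsection*{Proof of Proposition \ref{prop:connectivity}.}

We have $0<\psi(x)<1$ for $0<x<\infty$, so interiority gives $0<A<1$. Thus $A^n$ is decreasing in $n$, and stochastic dominance yields
\[
\tilde S(D(Q))=\tilde S(A)<S(A)=Q.
\]
Hence $\tilde Q<Q$ by Lemma \ref{lem:price}, and almost every voter's effort falls by Lemma \ref{lem:demand}. By (\ref{eq:spending}), her probability of remaining uninformed rises if $h$ is increasing and falls if $h$ is decreasing. Averaging over types completes the proof.\qed

\subsection*{Proof of Proposition \ref{prop:polarisation}.}

Draw $U$ uniformly from $(0,1)$, let $\lambda=\min\{l:F_\lambda(l)\geq U\}$, and define $\hat\lambda$ from $\hat F_\lambda$ and the same $U$. These variables have cdfs $F_\lambda$ and $\hat F_\lambda$. If $\lambda<p$, then $\hat F_\lambda(\lambda)\geq F_\lambda(\lambda)\geq U$, so $\hat\lambda\leq\lambda$. If $\lambda>p$, then $\hat F_\lambda\leq F_\lambda<U$ on $(p,\lambda)$, so $\hat\lambda\geq\lambda$. As $v$ is single-peaked at $p$, we have $v(\hat\lambda)<v(\lambda)$ whenever $\hat\lambda\neq\lambda$. This event has positive probability because the cdfs differ. The stake $Qv(\lambda)$ is almost surely active, so Lemma \ref{lem:demand} gives
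\[
\hat D(Q)>D(Q).
\]

If $p_0=1$, both prices equal one, and this inequality already says that the uninformed share rises. If $p_0<1$, then $S$ is increasing, so $S(\hat D(Q))>Q$, and Lemma \ref{lem:price} gives $\hat Q>Q$. Both equilibria lie on $S$, so also $\hat A>A$, and hence $\hat Q\hat A>QA$.

Finally, by Lemma \ref{lem:demand}, the higher price raises the effort of any type who searches in both equilibria. By (\ref{eq:spending}), her probability of remaining uninformed falls if $h$ is increasing and rises if $h$ is decreasing.\qed

\end{document}
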